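# Weak Calibration Guarantees Imply Strong Ones When Training With Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration comes in several strengths, which are inequivalent for a fixed model and a fixed data distribution. We ask whether they remain inequivalent as guarantees of training, required to hold for every risk minimiser under every label distribution. We study cross-entropy over an arbitrary closed model class, possibly regularised, with a free output bias. Suppose that the average confidence of every risk minimiser is within $\delta$ of its accuracy. We prove that the full probability vector of every risk minimiser then has smooth calibration error at most $C_K\delta^{1/(4K+20)}$, where $C_K$ depends only on the number of classes $K$. We also classify all exact guarantees given by Lipschitz calibration tests that treat the classes symmetrically. There are two for binary problems and three otherwise. The conclusions persist if the guarantee is assumed only for well-specified data with a small amount of label noise.

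## 1 Introduction and preview of contribution

A strictly proper loss recovers the true class probabilities if the model class contains them. Olmin and Lindsten (2022), in their study of noisy labels, propose a more modest requirement. They call a loss *calibration-based strictly proper* if all of its risk minimisers in the model class are calibrated, whatever the data distribution. They show that symmetric, noise-robust losses lack this property.

Their definition uses the strongest common notion of calibration, which conditions on the entire predicted vector. Weaker notions condition on one class probability at a time (Kull et al., 2019) or on the largest one (Guo et al., 2017). Weaker still is the requirement that average confidence equal accuracy (Clarté et al., 2023). For a given model, the weak notions do not imply the strong one (Vaicenavicius et al., 2019). Resin et al. (2026) give a recent account of such hierarchies.

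It is therefore natural to put a weak notion into the definition of Olmin and Lindsten, in the hope of obtaining a guarantee that more model classes can meet. We show that, for cross-entropy, almost nothing is gained. Our contributions are as follows.

**Reduce Calibration to a Single Number.** If confidence matches accuracy for all risk minimisers, then all risk minimisers are calibrated. The implication is stable, at a polynomial rate that does not depend on the model class, the regulariser or the input distribution (Proposition 3.1).

**Classify the Possible Guarantees.** Among Lipschitz tests that treat the classes symmetrically, training guarantees either the class frequencies alone, or the divergence-free tests, or full calibration (Proposition 3.2). No other level exists.

The closest earlier work is that of Błasiok et al. (2023). For binary labels, they show that a predictor is smoothly calibrated exactly when Lipschitz post-processing cannot substantially reduce its loss. They deduce calibration for suitably regularised classes that are closed under post-processing. Their equivalence concerns one predictor under one distribution, and it matches each family of tests with the corresponding post-processings. We assume closure only under a change of bias, and we use the quantifier over distributions to pass from one test to all others.

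## 2 Preliminaries

Fix $K\ge2$ and a distribution of the input $X$. Let $\Delta$ be the probability simplex, $u=\mathbf 1_K/K$ its centre, and $V=\{z\in\mathbb R^K:\sum_kz_k=0\}$ the space of logits. Write
$$\Lambda(z)=\log\sum_ke^{z_k},\qquad \sigma_k(z)=e^{z_k-\Lambda(z)},\qquad \operatorname{osc}z=\max_kz_k-\min_kz_k .$$
The conditional distribution of the training label is $g(x)\in\Delta$. This label may be clean or noisy.

### 2.1 Regularised Risk Minimisation

A model is a measurable map $z$ from inputs to $V$, with prediction $f=\sigma(z)$. Models that agree almost surely are identified. Up to a constant, the cross-entropy risk is
$$D(g,z)=\mathbb E\,\mathrm{KL}\big(g(X)\,\|\,\sigma(z(X))\big).$$

**Definition 2.1 (Regulariser).** A regulariser is a map $\Omega$ from models to $[0,\infty]$, not identically infinite, that is lower semicontinuous under convergence in probability and has a *free bias*: $\Omega(z+b)=\Omega(z)$ for all constants $b\in V$.

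A closed model class with an unconstrained output bias is the special case where $\Omega$ is zero on the class and infinite elsewhere. Neither convexity nor compactness is assumed. We fix $\Omega$ throughout.

**Definition 2.2 (Risk minimiser).** A pair $(z,g)$ is a risk minimiser if, for some $\tau\in(0,1]$, the model $z$ minimises $D(g,\cdot)+\tau\Omega$ and the minimum is finite.

For a plain model class, the strength $\tau$ plays no role.

### 2.2 Calibration Tests and Guarantees

As in Gopalan et al. (2022), we describe notions of calibration by weight functions. A *test* is a bounded Borel map $w:V\to V$. A pair $(z,g)$ has a $V$-valued *residual measure* $\rho$, given by
$$\rho(w)=\mathbb E\,\langle g-\sigma(z),\,w(z)\rangle .$$
The model is calibrated, meaning $\mathbb E[g\mid f]=f$, exactly when $\rho=0$.

We call a test *Lipschitz* if it is Lipschitz as a function of $p=\sigma(z)$. Likewise, $\|\cdot\|_{C^j}$ always refers to derivatives in $p$ on the closed simplex. The *smooth calibration error* $\mathrm{smCE}(z,g)$ is the supremum of $|\rho(w)|$ over 1-Lipschitz tests bounded by 1 (Kakade & Foster, 2008). It vanishes exactly for calibrated models.

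**Definition 2.3 (Guaranteed test).** Let $\varepsilon(w)$ be the supremum of $|\rho(w)|$ over all risk minimisers. The test $w$ is guaranteed if $\varepsilon(w)=0$.

Thus cross-entropy is calibration-based strictly proper on a class when every test is guaranteed for every input distribution.

Constant tests compare predicted and true class frequencies. Our main example is
$$w_{\rm top}(z)=(\text{uniform distribution on }\operatorname{argmax}_kz_k)-u .$$
With ties broken at random, $\rho(w_{\rm top})$ is the accuracy minus the average confidence $\mathbb E\max_kf_k$.

## 3 Main results

Consider three possible properties of training:

- **(A)** Every risk minimiser has average confidence equal to its accuracy.
- **(B)** Every risk minimiser is class-wise calibrated, that is, $\mathbb E[g_k\mid f_k]=f_k$ for all $k$.
- **(C)** Every risk minimiser is calibrated.

Clearly (C) implies the other two. We find that all three are equivalent. All proofs are in the supplementary material.

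### 3.1 New Guarantees From Old Ones

Tests can be viewed as vector fields on $V$. Three operations on vector fields interact well with guarantees. The first is translation.

**Lemma 3.1.** *For every test $w$ and every $b\in V$, we have $\varepsilon(w(\cdot+b))\le e^{\operatorname{osc}b}\,\varepsilon(w)$.*

The second is the Lie bracket $[w,v]=(\mathrm dv)w-(\mathrm dw)v$, where $\mathrm d$ is the Jacobian with respect to the logits.

**Lemma 3.2.** *If $\|v\|_{C^2},\|w\|_{C^2}\le1$, then $\varepsilon([w,v])\le C_K(\varepsilon(v)+\varepsilon(w))^{1/3}$.*

The third is the flow $\Phi_t$ of the equation $\dot z=w(z)$.

**Lemma 3.3.** *Let $w$ be a test with a bounded, continuous Jacobian on $V$. Then $w$ is guaranteed if and only if $\Omega(\Phi_t\circ z)=\Omega(z)$ for all models $z$ and all $t\in\mathbb R$.*

In particular, constant tests are always guaranteed.

The last two lemmas adapt an idea of Bony (1969). In finite dimensions, he showed that vector fields orthogonal to the exterior normals of a closed set preserve that set, as do their brackets. Here the residual $g-f$ takes the place of a normal. Since minimisers need not exist for a given $g$, we obtain them by perturbing the labels, following the variational principle of Borwein and Preiss (1987) and Li and Shi (2000).

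### 3.2 Confidence and Accuracy

**Proposition 3.1.** *Suppose that accuracy and average confidence differ by at most $\delta$ for every risk minimiser. Then every risk minimiser satisfies*
$$\mathrm{smCE}(z,g)\le C_K\,\delta^{1/(4K+20)},$$
*where $C_K$ depends only on $K$. In particular, (A) implies (C).*

The proof writes gradient fields as signed averages of translates of $w_{\rm top}$, and reaches the remaining tests with one layer of brackets. Generating many fields from a few in this way is a standard method of geometric control. It has been applied to neural networks by Cuchiero et al. (2020) and to gradient fields by Beauchard and Pozzoli (2024).

The free bias cannot be omitted. The class whose only model is $f\equiv u$ satisfies (A) but not (C).

### 3.3 The Three Levels of Reliability

A permutation matrix $P$ turns a test $w$ into the test $Pw(P^{-1}\cdot)$. Let $\mathcal W$ be the set of Lipschitz tests all of whose permutations are guaranteed. Divergences are taken on $V$, in the sense of distributions.

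**Proposition 3.2.** *The set $\mathcal W$ consists of one of the following:*

1. *the constant tests;*
2. *the divergence-free Lipschitz tests;*
3. *all Lipschitz tests, in which case (C) holds.*

*Each case occurs. The first two coincide if and only if $K=2$.*

Consequently, any Lipschitz test with non-zero divergence forces calibration if it is guaranteed together with its permutations. For example, (B) guarantees the permutation-invariant test $w=p-u$, whose divergence is $1-|p|^2>0$. Hence (B) implies (C).

The middle level is attained by the class of models whose logits have a density bounded by one. Such a model can rearrange its predictions but cannot concentrate them.

### 3.4 Guarantees Under Weak Label Noise

A guarantee for all distributions may seem too demanding. However, it is already tested by well-specified data with a little input-dependent noise. Draw the label from a model $z_0$ with $\Omega(z_0)<\infty$ and, with probability $\omega$, replace it by a draw from an arbitrary $q(x)\in\Delta$. The training distribution is then
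$$\tilde g=(1-\omega)\sigma(z_0)+\omega q. \tag{1}$$

**Proposition 3.3.** *Fix $\omega\in(0,1]$ and a test $w$. If $|\rho(w)|\le\delta$ for all risk minimisers $(z,\tilde g)$ with $\tilde g$ of the form (1), then $\varepsilon(w)\le\delta/\omega$.*

Together with Proposition 3.1, this gives a dichotomy. Either all risk minimisers are calibrated, or the worst-case gap between confidence and accuracy, measured on the noisy labels, is at least a constant multiple of the noise rate.

## 4 Discussion

Our results concern a training procedure at the population level. They do not say that a particular model with the right average confidence is calibrated. They say that if one risk minimiser is miscalibrated in any way, then some risk minimiser, for the same inputs and possibly other labels, has the wrong average confidence.

Calibration here refers to the training labels. Under symmetric noise with constant flip probability $\omega<(K-1)/K$, we have $\tilde g-u=\lambda(g-u)$ with $\lambda=1-\omega K/(K-1)$ (Olmin & Lindsten, 2022). If (A) holds and $f$ is trained on the noisy labels, then $u+(f-u)/\lambda$ is therefore calibrated for the clean labels. One scalar correction suffices, even if the model class is misspecified.

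We do not know whether the exponent in Proposition 3.1 has the optimal order in $K$. The proofs use the geometry of cross-entropy, and we leave the classification for other proper losses open.

## 5 Conclusion

We examined what happens to calibration-based strict properness when calibration is replaced by a weaker notion. For cross-entropy with a free output bias, the usual weakenings give back the original property, and agreement between confidence and accuracy does so in a quantitatively stable way. The only weaker symmetric Lipschitz guarantees are the class frequencies and the divergence-free tests.

# Supplementary material

Unless stated otherwise, $C$ denotes a constant that depends only on $K$ and may change between occurrences. Note that $\varepsilon$ is a seminorm with $\varepsilon(w)\le2\|w\|_\infty$.

## A Constructing risk minimisers

Let $q(x)\in\Delta$, $b(x)\in V$ and $0<m(x)\le e^{-\operatorname{osc}b(x)}$ be measurable, and let $\tau\in(0,1]$. We consider the weighted and shifted objective
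$$J(y)=\mathbb E\big[m\,\mathrm{KL}(q\,\|\,\sigma(y-b))\big]+\tau\Omega(y).$$

**Lemma A.1.** *Let $\alpha\ge0$ and $q'(x)\in\Delta$. If $z$ minimises $J+\alpha D(q',\cdot)$ with a finite value, then $(z,g)$ is a risk minimiser, where*
$$(1+\alpha)(g-\sigma(z))=m\,(q-\sigma(z-b))+\alpha(q'-\sigma(z)).$$

*Proof.* For all $y\in V$, we have $\sigma(y)\ge m\sigma(y-b)$ coordinatewise. Hence
$$(1+\alpha)g=\sigma(z)-m\sigma(z-b)+mq+\alpha q'$$
defines a probability vector $g$. Moreover $D(g,z)<\infty$, because $-\log\sigma_k(z)\le-\log\sigma_k(z-b)+\operatorname{osc}b$ and $m\operatorname{osc}b\le1$.

The Hessian of $\Lambda$ at $y$ is the quadratic form $h\mapsto\min_c\sum_k\sigma_k(y)(h_k-c)^2$. It is monotone in the weights, so $\Lambda(y)-m\Lambda(y-b)$ is convex. For each input, the function
$$y\mapsto(1+\alpha)\mathrm{KL}(g\|\sigma(y))-m\,\mathrm{KL}(q\|\sigma(y-b))-\alpha\,\mathrm{KL}(q'\|\sigma(y))$$
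differs from it by an affine term. Its gradient vanishes at $z(x)$ by the choice of $g$, so it is minimised there. Adding its expectation to the assumed objective shows that $z$ minimises $(1+\alpha)D(g,\cdot)+\tau\Omega$. ∎

**Lemma A.2.** *Suppose that $q$ has positive coordinates and $\inf J<\infty$. For every $\alpha>0$ there is a model $y$ with $J(y)\le\inf J+\alpha$ such that, for all tests $w$,*
$$\big|\mathbb E[m\langle q-\sigma(y-b),w(y)\rangle]\big|\le\varepsilon(w)+4\alpha\|w\|_\infty .$$

*Proof.* Let $\alpha_n=\alpha2^{-n}$ and $J_1=J$, and pick $y_1$ with $J(y_1)\le\inf J+\alpha_1$. Recursively, put
$$J_{n+1}=J_n+\alpha_nD(\sigma(y_n),\cdot),\qquad S_n=\{y:J_{n+1}(y)\le J_n(y_n)\}.$$
Since $y_n\in S_n$, we can pick $y_{n+1}\in S_n$ with $J_{n+1}(y_{n+1})\le\inf J_{n+1}+\alpha_{n+1}/(n+1)$.

The sets $S_n$ decrease, and they are closed under convergence in probability by Fatou's lemma. On $S_n$ we have $D(\sigma(y_n),y)\le1/n$. By Pinsker's inequality, $\sigma(y_n)$ converges in $L^1$. Its limit has positive coordinates almost surely, by Fatou's lemma and the boundedness of $J(y_n)$. Thus $y_n$ converges in probability to a model $y$, which is the only element of $\bigcap_nS_n$.

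Let $J_\infty=\lim_nJ_n$, and let $c$ be the decreasing limit of $J_n(y_n)$. Then $J(y)\le J_\infty(y)\le c\le\inf J+\alpha$. Any other model lies outside some $S_n$ and so has $J_\infty>c$. Hence $y$ minimises $J_\infty$.

Up to a finite constant, $J_\infty=J+\alpha D(q',\cdot)$ with $q'=\sum_n2^{-n}\sigma(y_n)$. By Lemma A.1, the expectation in the statement is at most $(1+\alpha)\varepsilon(w)+2\alpha\|w\|_\infty$ in absolute value. ∎

## B Complete proofs

### B.1 Proof of Lemma 3.1

Let $(z,g)$ be a risk minimiser with strength $\tau$, and let $m=e^{-\operatorname{osc}b}$. Since the bias is free, $z+b$ minimises $mD(g,\cdot-b)+m\tau\Omega$. By Lemma A.1, it is a risk minimiser with residual $m(g-\sigma(z))$. Therefore $m|\rho(w(\cdot+b))|\le\varepsilon(w)$. ∎

### B.2 Proof of Lemma 3.2

We regard functions of $p=\sigma(z)$ as functions on $\mathbb R^K$. If $\|a\|_{C^2}\le1$, then
$$|a(y)-a(z)-\mathrm da(z)(y-z)|\le C\,\mathrm{KL}(\sigma(z)\|\sigma(y)). \tag{2}$$
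To see this, fix a direction $h$, and let $\bar h$ and $Q$ be its mean and variance under $p$. The first two derivatives of $p_k$ along $h$ are $p_k(h_k-\bar h)$ and $p_k((h_k-\bar h)^2-Q)$. So the second derivative of $a$ is bounded by $CQ$, while that of $\Lambda$ equals $Q$. The divergence in (2) is the first-order Taylor remainder of $\Lambda$, which proves (2).

Also, $\partial_kw$ and $\partial_j\partial_kw$ are bounded by $Cp_k$, since $\partial_kp=p_k(e_k-p)$.

*Step 1: transporting a minimiser.* Fix a risk minimiser $(z,g)$ with strength $\tau$. For each input, solve
$$\dot z_t=w(z_t),\qquad \dot r_t=-\mathrm dw(z_t)^{\top}r_t,\qquad z_0=z,\quad r_0=g-\sigma(z).$$
Write $p_t=\sigma(z_t)$. For $t\le1$, the vector $r_t$ stays bounded and in $V$. The first two time derivatives of $p_{t,k}$ and $r_{t,k}$ are bounded by $Cp_{0,k}$.

Since $r_0\ge-p_0$, there is $t_0=t_0(K)>0$ such that, for $0\le t\le t_0$ and $2\le s\le5$, the vector $\gamma=sp_t+r_t$ satisfies
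$$p_0/4\le\gamma\le g+Cp_0. \tag{3}$$
Thus $q=\gamma/s$ is a positive probability vector and $D(q,z_t)<\infty$. Define
$$j_{t,s}(y)=s\,\mathrm{KL}(p_t\|\sigma(y))-\langle r_t,y-z_t\rangle=\langle\gamma,\log p_t-\log\sigma(y)\rangle .$$
Put $J_{t,s}(y)=\mathbb E\,j_{t,s}(y)+\tau\Omega(y)$ and $M(t,s)=\inf J_{t,s}$. Then
$$J_{t,s}(y)=sD(q,y)-sD(q,z_t)+\tau\Omega(y),$$
so Lemma A.2 applies with $m=1$, $b=0$ and strength $\tau/s$. At time zero,
$$J_{0,s}(y)=D(g,y)-D(g,z)+(s-1)D(p_0,y)+\tau\Omega(y).$$
Hence $M(0,s)=\tau\Omega(z)$ for all $s\in[2,5]$.

*Step 2: the minimum changes slowly.* Abbreviate $L=\mathrm{KL}(p_t\|\sigma(y))$. Then $\partial_sj=L$ and
$$\partial_tj=-s\langle\mathrm d\sigma(z_t)(y-z_t),w(z_t)\rangle+\langle r_t,\;w(z_t)+\mathrm dw(z_t)(y-z_t)\rangle .$$
Apply (2) to $\sigma$ and to $w$. By Pinsker's inequality, also $|\langle p_t-\sigma(y),w(z_t)-w(y)\rangle|\le CL$. We obtain, for some $C_1=C_1(K)$,
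$$\big|\partial_tj-s\langle q-\sigma(y),w(y)\rangle\big|\le C_1\,\partial_sj. \tag{4}$$

The second derivatives of $j$ in $(t,s)$ are bounded by $C(1-\langle p_0,\log\sigma(y)\rangle)$. We have $M(t,s)\le J_{t,s}(z)\le C+\tau\Omega(z)$. By (3), the expectation of this bound is therefore bounded uniformly over $t,s$ and over models $y$ within 1 of the minimum of $J_{t,s}$.

Expand $J$ at the model supplied by Lemma A.2, use (4), and let $\alpha\to0$. For $\lambda>0$, with both points in $[0,t_0]\times[2,5]$, this gives
$$M(t\pm\lambda,\,s-C_1\lambda)\le M(t,s)+5\varepsilon(w)\lambda+O(\lambda^2).$$
The implied constant may depend on $(z,g)$ and $\Omega$, but not on $(t,s)$. Subdividing the segment removes the quadratic term. For $t\le t_1=\min(t_0,1/C_1)$, we conclude that
$$M(t,4)\le M(0,4+C_1t)+5\varepsilon(w)t,\qquad M(0,3-C_1t)\le M(t,3)+5\varepsilon(w)t .$$
Thus $M(t,4)-M(t,3)\le10\varepsilon(w)t$.

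*Step 3: applying the second test.* Take $y$ from Lemma A.2 for $J_{t,4}$. Then
$$D(p_t,y)=J_{t,4}(y)-J_{t,3}(y)\le10\varepsilon(w)t+4\alpha$$
and
$$|\mathbb E\langle4(p_t-\sigma(y))+r_t,\,v(y)\rangle|\le4\varepsilon(v)+C\alpha .$$
Let $H(t)=\mathbb E\langle r_t,v(z_t)\rangle$. Pinsker's inequality and $\alpha\to0$ give
$$|H(t)|\le4\varepsilon(v)+C\sqrt{\varepsilon(w)t}.$$
On the other hand, $H'(0)=\rho([w,v])$ and $|H''|\le C$. With $\beta=\varepsilon(v)+\varepsilon(w)$, it follows that
$$|\rho([w,v])|\le C\big(\beta/t+\sqrt{\beta/t}+t\big),\qquad 0<t\le t_1 .$$
Choose $t=\beta^{1/3}$, or let $t\to0$ if $\beta=0$. If $\beta^{1/3}>t_1$, the claim follows from the boundedness of $[w,v]$. ∎

### B.3 Proof of Lemma 3.3

Suppose that the flow preserves $\Omega$, and let $(z,g)$ be a risk minimiser. Then $t\mapsto D(g,\Phi_t\circ z)$ is minimal at zero, where its derivative is $-\rho(w)$. Hence $\rho(w)=0$.

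Conversely, suppose that $\varepsilon(w)=0$. Let $\Omega(z)<\infty$ and $T>0$. Put $z_t=\Phi_t\circ z$ and $m=\exp(-\operatorname{osc}z-2T\|w\|_\infty)$, so that $m\le e^{-\operatorname{osc}z_t}$ for $t\in[0,T]$.

On $V$, the function $\chi(h)=\mathrm{KL}(u\|\sigma(h))$ is comparable to $\min(|h|^2,|h|)$ and has gradient $\sigma(h)-u$. Therefore $|\nabla\chi(h)|\,|h|\le C\chi(h)$. For $I_t(y)=\mathbb E[m\chi(y-z_t)]$, this gives
$$\partial_tI_t(y)\le\mathbb E[m\langle u-\sigma(y-z_t),w(y)\rangle]+c\,I_t(y),$$
where $c$ depends on $K$ and $w$. The first two time derivatives of $I_t(y)$ are bounded uniformly in $y$.

For $s\ge e^{cT}$, let
$$M(t)=\inf_y\big[se^{-ct}I_t(y)+\Omega(y)\big].$$
Taking $y=z$ shows that $M$ is bounded on $[0,T]$. Apply Lemma A.2 with $q=u$ and $b=z_t$, expand in time, and let $\alpha\to0$. We get $M(t+\lambda)\le M(t)+O(\lambda^2)$, uniformly in $t$. Subdivision yields $M(T)\le M(0)\le\Omega(z)$.

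Letting $s\to\infty$ produces models $y_s$ with $I_T(y_s)\to0$ and $\limsup\Omega(y_s)\le\Omega(z)$. Since $m>0$, they converge to $z_T$ in probability. Hence $\Omega(z_T)\le\Omega(z)$. The same argument for $-w$ gives equality. ∎

### B.4 Proof of Proposition 3.1

*Step 1: gradient tests.* We use the Gumbel-max identity. If $E_1,\dots,E_K$ are independent standard exponentials, then $\operatorname{argmax}_k(z_k-\log E_k)$ has law $\sigma(z)$. The projection of $(\log E_k)_k$ onto $V$ has density $\pi(b)$ proportional to $\prod_k\sigma_k(b)$. Thus
$$\sigma-u=w_{\rm top}*\pi. \tag{5}$$

Since $\partial_1\cdots\partial_K\Lambda=(-1)^{K-1}(K-1)!\prod_kp_k$, we can write $\pi=c_K\,\partial_1\cdots\partial_K\Lambda$. Differentiating (5) shows that
$$\nabla a=c_K\,w_{\rm top}*(\partial_1\cdots\partial_Ka) \tag{6}$$
whenever $a=\partial^\nu\Lambda$ for a multi-index $\nu\ne0$. Here $\nabla$ is the gradient in the logits.

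Each such $a$ is a polynomial in $p$ without constant term, and its top-degree part is a non-zero multiple of $p^\nu$. By induction on the degree, (6) holds for all polynomials in $p$.

In the variables $\zeta_k=e^{z_k}$, the operator $\partial_1\cdots\partial_K$ is $\prod_k\zeta_k$ times the mixed derivative in $\zeta_1,\dots,\zeta_K$. Evaluating at $\zeta=p$ gives
$$|\partial_1\cdots\partial_Ka(z)|\le C\|a\|_{C^K}\prod_kp_k\le C\|a\|_{C^K}\,e^{-\operatorname{osc}z}.$$
By polynomial approximation in $C^K$, (6) extends to all smooth functions on $\Delta$.

By Lemma 3.1,
$$\varepsilon(w_{\rm top}(\cdot-b))\le\min(2,e^{\operatorname{osc}b}\delta)\le2\,e^{\frac34\operatorname{osc}b}\,\delta^{3/4}.$$
Integrating this bound in (5) and (6) yields
$$\varepsilon(p-u)\le C\delta^{3/4},\qquad\varepsilon(\nabla a)\le C\|a\|_{C^K}\,\delta^{3/4}. \tag{7}$$

*Step 2: one layer of brackets.* For smooth scalar functions $\varphi$ and $a$,
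$$12\,\varphi\,|\nabla a|^2\nabla a=\sum_{j=0}^3(-1)^j\binom3j\big[\nabla(\varphi a^{3-j}),\nabla(a^j)\big]. \tag{8}$$
Indeed, $[\nabla A,\nabla B]=(\nabla^2B)\nabla A-(\nabla^2A)\nabla B$. The sum therefore applies a third-order operator to $\varphi(z)(a(z)-a(z'))^3$ at $z'=z$. All three derivatives must fall on the cube, and each of the two terms of the operator contributes $6\varphi|\nabla a|^2\nabla a$.

Take $a=p_k$, so that $\nabla a=p_k(e_k-p)$. Fix a risk minimiser, and write $p=\sigma(z(X))$, $r=g-p$ and $c=\langle p,r\rangle$. Combine (7), (8) and Lemma 3.2, first for $\|\varphi\|_{C^{K+1}}=1$ and then by scaling. This gives
$$\big|\mathbb E[\varphi(p)\,p_k^3|e_k-p|^2(r_k-c)]\big|\le C\|\varphi\|_{C^{K+1}}\,\delta^{1/4}. \tag{9}$$

*Step 3: removing the weights.* Let $0<\eta\le1/(2K)$ satisfy $\delta\le\eta^{4K+20}$. Call a smooth $\varphi$ *regular* if $\|\varphi\|_{C^j}\le C\eta^{-j}$ for $0\le j\le K+1$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Put $\psi_k=\psi(p_k/\eta)$.

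For regular $\varphi$, apply (9) to
$$\frac{\varphi\,\psi_k\,\psi((1-p_k)/\eta)}{p_k^3|e_k-p|^2},$$
whose $C^{K+1}$ norm is at most $C\eta^{-K-4}$. Where $1-p_k\le2\eta$, we have $|r_k-c|\le4\eta$. Therefore
$$|\mathbb E[\varphi\psi_k(r_k-c)]|\le C\eta. \tag{10}$$

The function $n=\sum_k\psi_k$ takes values in $[1,K]$, and $1/n$ is regular. Apply (10) to $\varphi/n$ and sum over $k$. Since $\sum_kr_k=0$,
$$\Big|\mathbb E\Big[\varphi\Big(c+\frac1n\sum_k(1-\psi_k)r_k\Big)\Big]\Big|\le C\eta. \tag{11}$$
By (7), $|\mathbb Ec|\le C\eta$. Also $(1-\psi_k)r_k\ge-2\eta$, because $g_k\ge0$. Taking $\varphi=1$ in (11) thus gives $\mathbb E|(1-\psi_k)r_k|\le C\eta$ for each $k$.

Returning to (11), we get $|\mathbb E[\varphi c]|\le C\eta$ for every regular $\varphi$. The decomposition
$$r_k=\psi_k(r_k-c)+\psi_kc+(1-\psi_k)r_k$$
now shows that $|\mathbb E[\varphi r_k]|\le C\eta$.

By extension and mollification, every 1-Lipschitz function bounded by 1 is uniformly within $C\eta$ of a regular one. Hence $\mathrm{smCE}(z,g)\le C\eta$. Choose $\eta=\delta^{1/(4K+20)}$, or let $\eta\to0$ if $\delta=0$. If this choice exceeds $1/(2K)$, the claim follows from $\mathrm{smCE}\le2$. ∎

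### B.5 Proof of Proposition 3.2

Let $\mathcal M$ consist of the residual measures of all risk minimisers and their permuted copies. Let $\mathcal G$ be the space of tests annihilated by $\mathcal M$, so that $\mathcal W$ is its Lipschitz part. The space $\mathcal G$ contains the constants. It is closed under permutations, bounded pointwise limits and, by Lemma 3.1, translations. We say that a complex test belongs to $\mathcal G$ if its real and imaginary parts do, and we extend $\langle\cdot,\cdot\rangle$ bilinearly.

Suppose that $\mathcal W$ contains a non-constant test $w$. We show that case 2 or case 3 holds.

*Step 1: plane waves.* Extend $w$ continuously to $\Delta$. Choose a minimal set of classes $S$ such that $w$ is non-constant on the face spanned by $S$. After relabelling, $1,2\in S$. Translating the logits outside $S$ to $-\infty$ gives a test $w_S\in\mathcal G$. It depends only on the projection of $z$ onto
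$$V_S=\{z\in V:z_k=0\text{ for }k\notin S\}.$$

Let $\theta=e_1-e_2$. If $|S|\ge3$, then $w$ is constant on the boundary of the face, by minimality and connectedness, and we let $h$ be $w_S$ minus this constant. If $|S|=2$, we let $h=w_S(\cdot+\theta)-w_S$. This is non-zero, since a periodic function with a limit at infinity is constant.

In both cases $h\in\mathcal G$ is non-zero, and it decays exponentially on $V_S$ because $w$ is Lipschitz. Its Fourier transform $\hat h$ on $V_S$ is therefore real-analytic, with a nowhere dense zero set. By Fubini's theorem, for $\xi\in V_S$,
$$e^{i\langle\xi,z\rangle}\hat h(\xi)=\int_{V_S}h(z+b)e^{-i\langle\xi,b\rangle}\,db\in\mathcal G. \tag{12}$$
If $K=2$, the Fourier transform of every $\rho\in\mathcal M$ thus vanishes on a dense set, and case 3 holds. Assume from now on that $K\ge3$.

*Step 2: linear symmetries.* Let $G$ be the group of $A\in GL(V)$ such that $PAP^{-1}$ preserves $\Omega$ for every permutation $P$. Lower semicontinuity, applied to $A$ and $A^{-1}$, shows that $G$ is closed. Its Lie algebra $\mathfrak g$ is invariant under permutations. We claim that $SL(V)\subseteq G$.

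Choose $\xi_n\in V_S$ with $n\xi_n\to\theta$ and $\hat h(\xi_n)\ne0$. Along a subsequence, $a_n=\hat h(\xi_n)/|\hat h(\xi_n)|$ converges to a unit vector $a_\infty$. By (12), the tests
$$-in\big(e^{i\langle\xi_n,z\rangle}-1\big)a_n$$
belong to $\mathcal G$. They have uniformly bounded Jacobians and converge locally uniformly to $\langle\theta,z\rangle a_\infty$. The flows of their real and imaginary parts therefore converge pointwise. By Lemma 3.3 and lower semicontinuity, $\mathfrak g$ contains $N=a\theta^\top$ for some non-zero real $a\in V$.

If $a$ is parallel to $\theta$, then $\mathfrak g$ contains all matrices $(e_i-e_j)(e_i-e_j)^\top$. These span the symmetric operators on $V$, which generate $\mathfrak{gl}(V)$.

Otherwise, $2a_k-a_1-a_2\ne0$ for some $k\ge3$. Summing over the permutations of $\{1,2,k\}$ gives
$$\sum_P\operatorname{sgn}(P)\,PNP^{-1}=(2a_k-a_1-a_2)\,T,$$
where $T$ has entries $1$ at $(1,2),(2,k),(k,1)$, entries $-1$ at the transposed positions, and zeros elsewhere. The permutations of $T$ span $\mathfrak{so}(V)$, since triangles span the cycle space of a complete graph.

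So $\mathfrak g$ contains $\mathfrak{so}(V)$ and the symmetric part of $N$. The latter has eigenvalues of both signs and is not scalar. Its commutator with a suitable element of $\mathfrak{so}(V)$ is thus a non-zero traceless symmetric operator. The traceless symmetric operators form an irreducible real representation of $\mathfrak{so}(V)$. Hence $\mathfrak{sl}(V)\subseteq\mathfrak g$, and the claim follows.

*Step 3: two possibilities.* For $\xi\ne0$, define
$$E_\xi=\{a\in V_{\mathbb C}:e^{i\langle\xi,\cdot\rangle}a\in\mathcal G\}.$$
Conjugating flows and using Lemma 3.3 gives $AE_\xi=E_{A^{-\top}\xi}$ for $A\in SL(V)$. This group is transitive on non-zero vectors. By (12), all $E_\xi$ therefore have the same positive dimension.

Take a non-zero $a\in E_\xi$ and a non-zero real $v\perp\xi$. For every real $\eta\perp v$, the shear $I+v\eta^\top$ preserves $E_\xi$, so $\langle\eta,a\rangle v\in E_\xi$. Either some such coefficient is non-zero, or $a$ is a multiple of $v$. In both cases $v\in E_\xi$.

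It follows that either $E_\xi=V_{\mathbb C}$ for all $\xi\ne0$, or $E_\xi=\xi^\perp$ for all $\xi\ne0$. In the first situation every $\rho\in\mathcal M$ vanishes, which is case 3.

*Step 4: the divergence-free case.* In the second situation, the vectors $\hat\rho(\xi)$ with $\rho\in\mathcal M$ span $\mathbb C\xi$ for each $\xi\ne0$. In orthonormal coordinates on $V$, this gives $\partial_j\rho_k=\partial_k\rho_j$. By a cut-off argument, every smooth test $v$ with bounded Jacobian then satisfies
$$\rho(\partial_jv)=\int\operatorname{div}v\;d\rho_j. \tag{13}$$
By mollification, it suffices to show that such a $v$ belongs to $\mathcal G$ exactly when $\operatorname{div}v=0$.

Suppose that $v\in\mathcal G$. By (13), every $\rho_j$ annihilates all translates of $\operatorname{div}v$. Wiener's theorem states that if $F\in L^1$, $\phi\in L^\infty$ and $F*\phi=0$, then $\hat F$ vanishes on the support of $\hat\phi$ (Rudin, 1991, Theorem 9.3). Apply it to the reflected measures $\rho_j$, convolved with a Gaussian. The Fourier transform of $\operatorname{div}v$ is then supported at the origin. Being bounded, $\operatorname{div}v$ is constant. The divergence theorem on large balls shows that this constant is zero.

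Suppose that $\operatorname{div}v=0$. By (13), $\rho(v(\cdot+b))$ does not depend on $b$. Average over a Gaussian $b$ whose variance tends to infinity. The averaged tests are uniformly bounded and their Jacobians tend to zero, so a subsequence converges pointwise to a constant. Since $\rho$ annihilates constants, $\rho(v)=0$. This proves case 2.

*Step 5: all cases occur.* Non-constant divergence-free Lipschitz tests exist exactly when $\dim V\ge2$, and they can then be chosen smooth and compactly supported. So cases 1 and 2 coincide exactly when $K=2$.

Case 3 holds for $\Omega=0$.

For case 1, let $X$ be uniform on $\{-1,0,1\}$ and take the class of logits affine in $x$. For a non-constant model, some smooth compactly supported flow moves $z(0)$ and fixes $z(\pm1)$. If $K\ge3$, it can be chosen divergence-free. This flow leaves the class, so by Lemma 3.3 its test is not guaranteed. Only case 1 remains.

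For case 2, let $K\ge3$ and let $X$ be uniform on $[0,1]$. Take the class of models with $\mathbb P(z(X)\in U)\le\operatorname{vol}(U)$ for every open $U\subseteq V$. It is closed under convergence in probability and invariant under translations and volume-preserving flows. It is not invariant under a compactly supported flow that contracts a ball. By Lemma 3.3, cases 1 and 3 are excluded. ∎

### B.6 Proof of Proposition 3.3

Let $(z,g)$ be a risk minimiser with strength $\tau$, and put $\tilde g=(1-\omega)\sigma(z)+\omega g$. This is of the form (1). Up to a constant,
$$D(\tilde g,\cdot)+\omega\tau\Omega=(1-\omega)D(\sigma(z),\cdot)+\omega\big(D(g,\cdot)+\tau\Omega\big).$$
The model $z$ minimises both terms on the right. Hence $(z,\tilde g)$ is a risk minimiser with residual measure $\omega\rho$, and $\omega|\rho(w)|\le\delta$. ∎
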